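# EXACT CONDITIONS FOR PARETO STATIONARITY IN A NONMONOTONE PROJECTED GRADIENT METHOD FOR NONCONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the multiobjective projected gradient method with normalized step lengths $\beta_k$, where $\beta_k\to0$ and $\sum\beta_k=\infty$, and with the averaged nonmonotone line search. Zhao, Jolaoso, Shehu and Yao stated that, for square summable step lengths and arbitrary averaging parameters in $[0,1]$, every accumulation point is Pareto stationary. We show that this can fail, and we determine when it holds, without assuming square summability. In terms of an explicit index $\Lambda$ of the line search memory, stationarity holds for all continuously differentiable problems if and only if $\Lambda(\beta)<\infty$. It holds for all problems in which one objective has a gradient with concave modulus of continuity $\omega$ if and only if $\Lambda(\beta\omega(\beta))=0$. If one gradient is Hölder continuous with exponent $\alpha<1$ and the largest gradient norm stays away from zero, the condition relaxes to $\Lambda(\beta^{(1+\alpha)/(1-\alpha)})=0$, which is also necessary for nonincreasing step lengths. For quasiconvex objectives and square summable step lengths, we prove convergence of the whole sequence for arbitrary averaging parameters, provided that some feasible point dominates all iterates.

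**Keywords.** Multiobjective optimization; Projected gradient method; Nonmonotone line search; Pareto stationarity; Modulus of continuity.

## 1. INTRODUCTION

A multiobjective optimization problem asks for the minimization of several functions over one feasible set. Since the functions usually conflict, solutions are understood in the sense of Pareto. Without convexity, the natural target of a first order method is a Pareto stationary point, at which no feasible direction decreases all objectives to first order.

Such problems can be reduced to parametrized scalar ones [1], or treated directly by descent methods. The second approach includes the steepest descent method of Fliege and Svaiter [2] and the projected gradient method of Graña Drummond and Iusem [3], which was analysed for quasiconvex objectives in [4]. These methods decrease every objective at every iteration.

Nonmonotone line searches relax this requirement. Grippo et al. [5] compare a trial value with the largest recent value. Zhang and Hager [6] compare it with a running average governed by parameters $\theta_k\in[0,1]$. They proved that the gradients tend to zero along a subsequence, and along the whole sequence if $\sup_k\theta_k<1$. Recent scalar results under the Kurdyka–Łojasiewicz property [7, 8] also keep the memory of the average bounded. The averaged rule was carried over to several objectives in [9, 10]. Pinheiro and Grapiglia [11] obtained complexity bounds and subsequential stationarity for a general nonmonotone scheme when all gradients are Hölder continuous. Their treatment of the averaged rule again assumes $\sup_k\theta_k<1$.

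The method considered here was proposed by Zhao and Yao [12]. It combines the averaged rule with normalized, exogenously given step lengths $\beta_k$. For nonconvex $C^1$ objectives and $\sum\beta_k=\infty$, $\sum\beta_k^2<\infty$, Zhao, Jolaoso, Shehu and Yao [13, Theorems 4.1 and 4.2] stated that all accumulation points are Pareto stationary, for any $\theta_k\in[0,1]$ and also without line search. Under the assumption that a feasible point dominates all iterates, they proved full convergence for quasiconvex objectives, but only for $\theta_k\equiv0$.

In this paper, we show that the two stationarity statements are false in that generality, and we replace them by exact ones. We assume only $\beta_k\to0$ and $\sum\beta_k=\infty$. The criteria involve an index $\Lambda$ (Definition 3.1) built from the weights $Q_k$ of the average. The table lists them, together with their form for $\beta_k=(k+1)^{-a}$ and $Q_k=(k+1)^b$.

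| Class of problems | Criterion | Power laws |
|---|---|---|
| all objectives $C^1$ | $\Lambda(\beta)<\infty$ | $b\le a$ |
| one objective $C^{1,\omega}$ | $\Lambda(\beta\omega(\beta))=0$ | $b\le(1+\alpha)a$ if $\omega(t)=t^\alpha$ |
| one objective $C^{1,\alpha}$, $\alpha<1$, largest gradient norm bounded away from $0$ | $\Lambda(\beta^{\frac{1+\alpha}{1-\alpha}})=0$ | $b\le\frac{1+\alpha}{1-\alpha}a$ |

Each criterion guarantees the stationarity of all accumulation points, with no boundedness assumption. If it is violated, there is a counterexample in the class, of dimension at most 15. In the last row, the counterexample requires nonincreasing step lengths. We also extend the quasiconvex theorem of [13], under its own hypotheses, to arbitrary $\theta_k$. Finally, for the method without line search, we give a semialgebraic counterexample with two objectives and bounded iterates, which cannot exist with one objective.

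Several ideas come from earlier work. The sufficiency proof is modelled on one-sided Tauberian theorems for weighted means [14]. The exponent $(1+\alpha)/(1-\alpha)$ is known from sufficient conditions for scalar gradient descent with diminishing steps; see [15, Appendix B]. Sard-type hypotheses are standard for vanishing steps [16]. Our counterexamples use an arc of critical points as in Whitney [17], built by the method of Assouad [18]. Ríos-Zertuche [19] closed such an arc into a loop and steered the iterates by small bumps, for the subgradient method on a nonsmooth function and without line search. Here the step lengths, the memory and the modulus of continuity are all prescribed, and every step must pass the line search.

Section 2 collects definitions. Section 3 presents the algorithm and its basic properties. The main results are in Section 4, the counterexamples are constructed in Section 5, and Section 6 concludes.

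## 2. PRELIMINARIES

For vectors in $\mathbb R^m$, the relations $\preceq$ and $\prec$ mean $\le$ and $<$ in every component. Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex. Let $F=(f_1,\dots,f_m)^\top$ be continuously differentiable on an open set containing $C$, with Jacobian $J_F$. We consider
$$\min_{x\in C}F(x).\tag{2.1}$$
A point $x^*\in C$ is *weak Pareto optimal* if no $x\in C$ satisfies $F(x)\prec F(x^*)$. It is *Pareto stationary* if no $x\in C$ satisfies $J_F(x^*)(x-x^*)\prec0$.

We call $F$ quasiconvex (pseudoconvex) if each $f_i$ is so on $C$. For a quasiconvex $f$, the inequality $f(x)\le f(y)$ implies $\langle\nabla f(y),x-y\rangle\le0$. A pseudoconvex $F$ is quasiconvex, and its Pareto stationary points are weak Pareto optimal [4].

A *modulus* is a continuous, nondecreasing, concave function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. We put $\Phi(t)=t\omega(t)$. For $\lambda\ge1$,
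$$\omega(\lambda t)\le\lambda\omega(t),\qquad \lambda\Phi(t)\le\Phi(\lambda t)\le\lambda^2\Phi(t).\tag{2.2}$$
We write $f\in C^{1,\omega}(C)$ if $\|\nabla f(x)-\nabla f(y)\|\le L\omega(\|x-y\|)$ on $C$ for some $L$. In that case,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+L\Phi(\|y-x\|),\qquad x,y\in C.\tag{2.3}$$
For $\omega(t)=t^\alpha$ with $0<\alpha\le1$, we write $C^{1,\alpha}$.

We need the following case of the Whitney–Glaeser extension theorem.

**Proposition 2.1.** ([20]; see also [21, Theorem 1.1]) *Let $E\subseteq\mathbb R^d$ be compact, and let $w:E\to\mathbb R$ satisfy $|w(x)-w(y)|\le M\Phi(\|x-y\|)$ for some $M$. Then there is $W\in C^{1,\omega}(\mathbb R^d)$ with $W=w$ and $\nabla W=0$ on $E$.*

## 3. THE ALGORITHM

Throughout, the step lengths satisfy
$$\beta_k>0,\qquad\beta_k\to0,\qquad\sum_{k=0}^\infty\beta_k=\infty.\tag{3.1}$$

**Algorithm 3.1.** ([12, 13])

**Step 1.** Take $\sigma\in(0,1)$ and $x_0\in C$. Put $R_0=F(x_0)$, $Q_0=1$ and $k=0$.

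**Step 2.** Stop if $\nabla f_i(x_k)=0$ for some $i$. Otherwise put $\eta_k=\max_i\|\nabla f_i(x_k)\|$ and $t_k=\beta_k/\eta_k$, and let $v_k$ minimize
$$\varphi_k(v)=t_k\max_i\langle\nabla f_i(x_k),v\rangle+\tfrac12\|v\|^2$$
over $C-x_k$. Stop if $v_k=0$.

**Step 3.** Let $\gamma_k$ be the largest $\gamma\in\{1,\frac12,\frac14,\dots\}$ with
$$F(x_k+\gamma v_k)\preceq R_k+\sigma\gamma J_F(x_k)v_k,\tag{3.2}$$
and put $x_{k+1}=x_k+\gamma_kv_k$.

**Step 4.** Take $\theta_k\in[0,1]$ and put
$$Q_{k+1}=\theta_kQ_k+1,\qquad R_{k+1}=R_k-\frac{R_k-F(x_{k+1})}{Q_{k+1}}.\tag{3.3}$$
Increase $k$ by one and return to Step 2.

**Algorithm 3.2.** ([13, Algorithm 4.1]) Compute $v_k$ as in Step 2, and put $\gamma_k=1$ and $x_{k+1}=x_k+v_k$.

If either algorithm stops, the last iterate is Pareto stationary [13, Proposition 3.1]. We therefore consider infinite sequences only. Put $D_k=-\max_i\langle\nabla f_i(x_k),v_k\rangle$. The first lemma is essentially contained in [13].

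**Lemma 3.1.** *For every $k$, the following hold.*

(i) *$\|v_k\|\le\beta_k$ and $D_k\ge\|v_k\|^2/t_k>0$.*

(ii) *In Algorithm 3.1, the line search terminates and $F(x_{k+1})\preceq R_{k+1}\preceq R_k$.*

(iii) *If $x\in C$ and $J_F(x_k)(x-x_k)\preceq0$, then $\|x_{k+1}-x\|^2\le\|x_k-x\|^2+3\beta_k^2$.*

*Proof.* By the optimality of $v_k$, there is a convex combination $g_k$ of the gradients $\nabla f_i(x_k)$ with $\langle g_k,v_k\rangle=-D_k$ and
$$\langle v_k+t_kg_k,v-v_k\rangle\ge0,\qquad v\in C-x_k.$$
The choice $v=0$ gives $\|v_k\|^2\le t_kD_k\le\beta_k\|v_k\|$, which is (i). The choice $v=x-x_k$ gives $\langle v_k,x_k-x\rangle\le t_kD_k\le\beta_k^2$, and (iii) follows by expanding the square.

If $F(x_k)\preceq R_k$, then (3.2) holds for small $\gamma$, because $D_k>0$. Then $F(x_{k+1})\preceq R_k$, and $R_{k+1}$ is a convex combination of these two vectors. This proves (ii) by induction. □

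**Lemma 3.2.** *Let $\{x_k\}$ be generated by either algorithm, and let $x^*\in C$ not be Pareto stationary.*

(i) *There are $r,c_0>0$ such that, for all large $k$ with $\|x_k-x^*\|\le r$,*
$$f_i(x_{k+1})\le f_i(x_k)-c_0\beta_k,\qquad i=1,\dots,m.$$

(ii) *If $x^*$ is an accumulation point, there is an accumulation point $x'$ with $F(x')\prec F(x^*)$.*

*Proof.* (i) For Algorithm 3.2, fix any $\sigma\in(0,1)$. Choose $\hat x\in C$ and $c,r>0$ such that $\langle\nabla f_i(x),\hat x-x\rangle\le-c$ for all $i$ and all $x$ in the compact set $B=\{x\in C:\|x-x^*\|\le2r\}$. On $B$, let $\|\hat x-x\|\le d$ and $\|\nabla f_i(x)\|\le M$. Put $\kappa=c/(Md^2)$.

Let $k$ be large and $\|x_k-x^*\|\le r$. Then $v=\kappa\beta_k(\hat x-x_k)$ lies in $C-x_k$. Since $\kappa\beta_kd^2\le t_kc$,
$$-t_kD_k\le\varphi_k(v_k)\le\varphi_k(v)\le-t_k\kappa\beta_kc+\tfrac12\kappa^2\beta_k^2d^2\le-\tfrac12t_k\kappa\beta_kc.$$
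Hence $D_k\ge\kappa c\beta_k/2$. The gradients are uniformly continuous on $B$, and $\|v_k\|\le\beta_k\to0$. Therefore, for large $k$,
$$f_i(x_k+v_k)\le f_i(x_k)+\langle\nabla f_i(x_k),v_k\rangle+(1-\sigma)D_k\le f_i(x_k)+\sigma\langle\nabla f_i(x_k),v_k\rangle.$$
Thus $\gamma_k=1$, and (i) holds with $c_0=\sigma\kappa c/2$.

(ii) Let $x_{p_j}\to x^*$. By (i) and $\sum\beta_k=\infty$, there is a first $q_j>p_j$ with $\|x_{q_j}-x^*\|>r$. For large $j$, we have $\sum_{k=p_j}^{q_j-1}\beta_k\ge r/2$, so $f_i(x_{q_j})\le f_i(x_{p_j})-c_0r/2$ for all $i$. The sequence $\{x_{q_j}\}$ is bounded, and any of its accumulation points serves as $x'$. □

By (3.3), the sum of $1/Q_k$ over an interval of indices measures how strongly the average reacts to the function values in that interval. The following index measures how much of a given sequence fits into intervals that the average hardly notices.

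**Definition 3.1.** A sequence $\{I_j\}$ of finite nonempty intervals of integers is *short* if
$$\min I_j\to\infty\qquad\text{and}\qquad\sum_{k\in I_j}\frac1{Q_k}\to0.$$
For Algorithm 3.2, we use the convention $1/Q_k=0$. For a nonnegative sequence $e=\{e_k\}$, put
$$\Lambda(e)=\sup\Big\{\limsup_{j\to\infty}\sum_{k\in I_j}e_k:\ \{I_j\}\text{ is short}\Big\},\qquad\sup\emptyset=0.$$

**Lemma 3.3.** *If $\sum e_k<\infty$, then $\Lambda(e)=0$. For Algorithm 3.2, $\Lambda(e)=\infty$ otherwise. For Algorithm 3.1, $\Lambda(e)=0$ if $\{e_kQ_k\}$ is bounded, and $\Lambda(e)=\infty$ if $Q_k\to\infty$ and $e_kQ_k\to\infty$.*

*Proof.* Only the last assertion needs an argument. Put $M_j=\inf_{k\ge j}e_kQ_k$. Since $Q_k\le k+1$, for large $j$ there is a smallest interval $I_j$ starting at $j$ with $\sum_{I_j}1/Q_k\ge M_j^{-1/2}$. These intervals form a short sequence, and $\sum_{I_j}e_k\ge M_j^{1/2}\to\infty$. □

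## 4. CONVERGENCE ANALYSIS

Expressions such as $\beta\omega(\beta)$ denote sequences and are understood termwise. We begin with the sufficient conditions. In (b)–(d), only one objective needs additional regularity.

**Theorem 4.1.** *Assume (3.1). Let $\{x_k\}$ be generated by Algorithm 3.1 or 3.2, and let $f$ be one of $f_1,\dots,f_m$. Suppose that one of the following holds.*

(a) *$\Lambda(\beta)<\infty$.*

(b) *$f\in C^{1,\omega}(C)$ and $\Lambda(\beta\omega(\beta))=0$.*

(c) *$f\in C^{1,\alpha}(C)$, $\inf_k\eta_k>0$, and either $\alpha=1$ or $\Lambda(\beta^{(1+\alpha)/(1-\alpha)})=0$.*

(d) *$\{x_k\}$ is bounded and $f(Z)$ has empty interior. Here $Z$ is the set of Pareto stationary points or, if $\nabla f$ is locally Lipschitz, the smaller set $\{x\in C:J_F(x)=0\}$.*

*Then $f$ is constant on the set of accumulation points of $\{x_k\}$, and every accumulation point is Pareto stationary.*

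*Proof.* By Lemma 3.2(ii), the first assertion implies the second. Suppose that $x'$ and $x''$ are accumulation points with $f(x')<f(x'')$. Fix $\tau$ strictly between these values; in case (d), take $\tau\notin f(Z)$.

Choose $p_j\to\infty$ with $x_{p_j}\to x'$ and $f(x_{p_j})<\tau$. Let $q_j$ be the first later index with $f(x_{q_j})\ge\tau$, and put $I_j=[p_j,q_j)$. With $\Delta_k=f(x_{k+1})-f(x_k)$, we have
$$\liminf_{j\to\infty}\sum_{k\in I_j}\Delta_k\ge\tau-f(x')>0.\tag{4.1}$$

The sequence $\{I_j\}$ is short. For Algorithm 3.2, this holds by convention. For Algorithm 3.1, let $r_k$ be the component of $R_k$ that corresponds to $f$. By Lemma 3.1(ii), $r_k$ decreases to a limit $r_\infty\ge f(x'')$. For $k\in I_j$, (3.3) gives
$$r_{k-1}-r_k=\frac{r_{k-1}-f(x_k)}{Q_k}\ge\frac{f(x'')-\tau}{Q_k}.$$
Hence $\sum_{I_j}1/Q_k\le(r_{p_j-1}-r_\infty)/(f(x'')-\tau)\to0$.

In case (a), the sums $\sum_{I_j}\beta_k$ are bounded. So all $x_k$ with $p_j\le k\le q_j$ lie in one compact convex subset of $C$, on which $\nabla f$ is uniformly continuous. Since $\langle\nabla f(x_k),v_k\rangle<0$, we get $\Delta_k\le\varepsilon_j\beta_k$ on $I_j$, with $\varepsilon_j\to0$. This contradicts (4.1).

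In case (b), (2.3) gives $\Delta_k\le L\beta_k\omega(\beta_k)$, which contradicts (4.1).

In case (c), put $d_k=\gamma_k\|v_k\|$ and $\eta=\inf_k\eta_k$. By (2.3), Lemma 3.1(i) and $\gamma_k\le1$,
$$\Delta_k\le-\frac{\eta}{\beta_k}d_k^2+Ld_k^{1+\alpha}.\tag{4.2}$$
If $\alpha=1$, then $\Delta_k\le0$ for large $k$. If $\alpha<1$, the right side of (4.2) is positive only when $d_k^{1-\alpha}<L\beta_k/\eta$, so
$$\Delta_k\le L(L\beta_k/\eta)^{(1+\alpha)/(1-\alpha)}.$$
Both bounds contradict (4.1).

In case (d), consider the indices $k=q_j-1$, for which $\Delta_k>0$. Along a subsequence, $x_k\to\bar x$. Since $\|x_{k+1}-x_k\|\to0$, we have $f(\bar x)=\tau$, so $\bar x\notin Z$. For the first choice of $Z$, Lemma 3.2(i) gives $\Delta_k<0$ for large $k$ in the subsequence. For the second choice, $\eta_k$ is bounded away from zero along the subsequence, and (4.2) with $\alpha=1$ and a local Lipschitz constant gives $\Delta_k\le0$. Either way, we have a contradiction. □

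For bounded sequences, the regularity in (b) and (c) is needed only on the closed convex hull of the iterates. By Sard's theorem, (d) covers every bounded sequence as soon as one objective is of class $C^{\max\{n,2\}}$.

The next theorem shows that the conditions on $\Lambda$ cannot be weakened. It is proved in Section 5.

**Theorem 4.2.** *Fix $\{\beta_k\}$ satisfying (3.1) and, for Algorithm 3.1, fix $\sigma$ and $\{\theta_k\}$. In each case below, there are a problem with $C=\mathbb R^n$, $n\le15$, and a starting point for which the algorithm generates a bounded sequence with an accumulation point that is not Pareto stationary.*

(a) *If $\Lambda(\beta)=\infty$, there is such a problem with $m=1$ and $F$ of class $C^1$. If unbounded sequences are admitted, $F$ can be taken of class $C^\infty$.*

(b) *If $\Lambda(\beta\omega(\beta))>0$, there is such a problem with $m=1$ and $F\in C^{1,\omega}(\mathbb R^n)$.*

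(c) *If $0<\alpha<1$, $\{\beta_k\}$ is nonincreasing and $\Lambda(\beta^{(1+\alpha)/(1-\alpha)})>0$, there is such a problem with $m=2$, $f_1,f_2\in C^{1,\alpha}(\mathbb R^n)$ and $\eta_k\ge1$ for all $k$.*

Repeating an objective gives examples with any larger $m$. Lemma 3.3 now yields the thresholds for power laws.

**Corollary 4.1.** *In Algorithm 3.1, let $\beta_k=(k+1)^{-a}$ with $0<a\le1$. Let $Q_k=(k+1)^b$ with $0\le b\le1$, that is, $\theta_k=((k+2)^b-1)/(k+1)^b$. Then all accumulation points are Pareto stationary*

(i) *for all $C^1$ problems if and only if $b\le a$;*

(ii) *for all problems with an objective in $C^{1,\alpha}(C)$ if and only if $b\le(1+\alpha)a$;*

(iii) *for all such problems and all runs with $\inf_k\eta_k>0$, where $\alpha<1$, if and only if $b\le\frac{1+\alpha}{1-\alpha}a$.*

**Remark 4.1.** The choice $\theta_k\equiv1$, $\beta_k=(k+1)^{-a}$ with $\frac12<a<1$ is admitted in [13]. So [13, Theorem 4.1] is false as stated, even for $C^\infty$ objectives. By Theorem 4.2(a) and Lemma 3.3, [13, Theorem 4.2] fails for every admissible sequence of step lengths. The proof in [13] estimates a lower limit along the whole sequence and then uses the estimate along a subsequence converging to the given accumulation point. The two subsequences need not agree.

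**Remark 4.2.** Suppose $\sum\beta_k^2<\infty$. Theorem 4.1 gives the conclusion of [13, Theorem 4.1] for arbitrary $\theta_k$ in each of the following situations:

- $\beta_k=O(1/k)$, which includes the steps used in the experiments of [13];
- one gradient is Lipschitz continuous on $C$;
- one gradient is Hölder continuous on $C$ with exponent $\frac13$, and $\inf_k\eta_k>0$.

By Corollary 4.1 with $b=1$, none of the three exponents $1$, $1$ and $\frac13$ can be lowered.

We turn to quasiconvex problems. As in [13], put
$$T=\{x\in C:F(x)\preceq F(x_k)\text{ for all }k\}.$$
The usual quasi-Fejér argument [4, 13] shows that an accumulation point belongs to $T$, and for this it uses the monotonicity of $\{F(x_k)\}$. We avoid that step.

**Theorem 4.3.** *Assume (3.1) and $\sum\beta_k^2<\infty$. Let $F$ be quasiconvex, and let $\{x_k\}$ be generated by Algorithm 3.1 with arbitrary $\theta_k\in[0,1]$, or by Algorithm 3.2. If $T\ne\emptyset$, then $\{x_k\}$ converges to a Pareto stationary point. If $F$ is pseudoconvex, the limit is weak Pareto optimal.*

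*Proof.* Fix $\bar x\in T$. By quasiconvexity and Lemma 3.1(iii), $\|x_k-\bar x\|^2$ converges. Hence there is an accumulation point $x^*$, and $F(\bar x)\preceq F(x^*)$.

Choose $\varepsilon\in(0,1)$ so small that $z=(1-\varepsilon)\bar x+\varepsilon x^*$ satisfies $f_i(z)<f_i(x^*)$ whenever $f_i(\bar x)<f_i(x^*)$. For the other indices $i$, quasiconvexity gives $f_i(z)\le f_i(\bar x)\le f_i(x_k)$ for all $k$. So there is $r>0$ such that $F(z)\preceq F(x_k)$ whenever $\|x_k-x^*\|\le r$. For these $k$, Lemma 3.1(iii) applies with $x=z$.

We use the identity
$$\|x-z\|^2=(1-\varepsilon)\|x-\bar x\|^2+\varepsilon\|x-x^*\|^2-\varepsilon(1-\varepsilon)\|\bar x-x^*\|^2.$$
If $x_p,\dots,x_{q-1}$ are within distance $r$ of $x^*$, it gives
$$\varepsilon\|x_q-x^*\|^2\le\varepsilon\|x_p-x^*\|^2+\xi_p,$$
where
$$\xi_p=\sup_{l\ge p}\big|\,\|x_p-\bar x\|^2-\|x_l-\bar x\|^2\big|+3\sum_{k\ge p}\beta_k^2\longrightarrow0.$$
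Take $p$ with $\|x_p-x^*\|^2+\xi_p/\varepsilon<r^2$. By induction, the estimate holds for all $q>p$. Its right side can be made arbitrarily small by the choice of $p$, so $x_k\to x^*$.

Since $x^*$ is the only accumulation point, it is Pareto stationary by Lemma 3.2(ii). The last assertion follows from Section 2. □

## 5. COUNTEREXAMPLES

In the main construction, the iterates repeatedly descend through a nonstationary point and then climb back along an arc of critical points. Each round trip takes place within one interval of a short sequence, so the average hardly changes. We first construct the arc.

**Lemma 5.1.** *Let $\omega$ be a modulus and $\psi=\Phi^{-1}$. There are $K\ge1$, a curve $\Gamma:[0,1]\to\mathbb R^6$ and a compactly supported $W\in C^{1,\omega}(\mathbb R^6)$ such that, for all $s,s'\in[0,1]$,*
$$K^{-1}\psi(|s-s'|)\le\|\Gamma(s)-\Gamma(s')\|\le K\psi(|s-s'|),\qquad W(\Gamma(s))=s,\qquad\nabla W(\Gamma(s))=0.$$
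*If $\omega(1)=1$, one can take $K=12$.*

*Proof.* By (2.2), multiplying $\omega$ by a constant changes $\psi$ by bounded factors. So we may assume $\omega(1)=1$. Put $\rho_0=1$, and for $j\ge1$ let $\rho_j$ be the least solution of $\omega(\rho)=4^{-j}$. By concavity, $\rho_{j+1}\le\rho_j/4$. Put $\tau_j=\Phi(\rho_j)=4^{-j}\rho_j$. Identifying $\mathbb R^6$ with $\mathbb C^3$, define
$$\Gamma_l(s)=\sum_{j\equiv l\ (\mathrm{mod}\ 3)}\rho_j\exp(\mathrm i s/\tau_j),\qquad l=0,1,2.$$

Let $t=|s-s'|\in(\tau_{j+1},\tau_j]$. Then $\rho_{j+1}<\psi(t)\le\rho_j$, and therefore $4^jt\le\psi(t)\le4^{j+1}t$. Between $s$ and $s'$, the term with index $i$ changes by $a_i=2\rho_i|\sin(t/(2\tau_i))|$. We have
$$a_j\ge0.9\cdot4^jt,\qquad a_i\le4^it\quad(i\le j),\qquad a_i\le2\rho_i\le32\cdot4^{j-i}\cdot4^jt\quad(i>j),$$
where the last bound uses $\rho_{j+1}\le4^{j+1}t$. Summing over all $i$ gives
$$\|\Gamma(s)-\Gamma(s')\|\le12\cdot4^jt\le12\psi(t).$$
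The component that contains the index $j$ changes by at least $(0.9-\frac{33}{63})4^jt\ge\psi(t)/12$.

In particular, $\Gamma$ is continuous and injective, and $|s-s'|\le144\,\Phi(\|\Gamma(s)-\Gamma(s')\|)$ by (2.2). Apply Proposition 2.1 to the function $\Gamma(s)\mapsto s$. Then multiply the extension by a smooth cutoff that equals one near the arc. □

*Proof of Theorem 4.2(b) and (c).* In case (b), put $\nu=0$ and $\lambda_k=\beta_k$. In case (c), put $\nu=1$, $\omega(t)=t^\alpha$ and $\lambda_k=\beta_k^{1/(1-\alpha)}$. In both cases, the hypothesis reads $\Lambda(e)>0$, where $e_k=\Phi(\lambda_k)$.

We construct $h\in C^{1,\omega}(\mathbb R^{14})$ and a bounded sequence $\{x_k\}$ with an accumulation point at which $\nabla h\neq0$. They will satisfy $\nabla h(x_k)\ne0$ and
$$x_{k+1}=x_k-\frac{\beta_k\nabla h(x_k)}{\sqrt{\nu+\|\nabla h(x_k)\|^2}},\tag{5.1}$$
$$h(x_{k+1})\le R_k-\|\nabla h(x_k)\|\,\|x_{k+1}-x_k\|,\tag{5.2}$$
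where $R_k$ is computed from the values of $h$ by (3.3), with $R_0=h(x_0)$.

This suffices. In case (b), take $F=h$. In case (c), take $F(x,\xi)=(h(x)+\xi,\,h(x)-\xi)$ and start with $\xi=0$. Then $\eta_k=\sqrt{1+\|\nabla h(x_k)\|^2}$ and $v_k=(-t_k\nabla h(x_k),0)$, and Pareto stationarity means $\nabla h=0$. In both cases, (5.1) is the full step, and (5.2) shows that the line search accepts it.

**Step 1: Parameters.** Since $e_k\to0$, we can shorten the intervals of a suitable short sequence at their right ends. This gives $c>0$ and intervals $I_j=[p_j,q_j)$, $j\ge1$, with
$$p_j\to\infty,\qquad c\le\sum_{k\in I_j}e_k\le2c,\qquad\sum_{k\in I_j}\frac1{Q_{k+1}}\to0.$$
Put $A=\max\{2,2/c\}$. Take $\Gamma$ and $W$ from Lemma 5.1, and replace them by $\Gamma/(2KA)$ and $W(2KA\,\cdot)$. By (2.2), for every $\ell>0$,
$$|s-s'|\le A\Phi(\ell)\quad\Longrightarrow\quad\|\Gamma(s)-\Gamma(s')\|\le\ell/2.\tag{5.3}$$

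Fix $g\in C^\infty(\mathbb R)$ with $g=0$ on $(-\infty,0]$, $g=1$ on $[1,\infty)$ and $g'>0$ on $(0,1)$. Put
$$h_0(u,y)=W(u)g(y),\qquad(u,y)\in\mathbb R^6\times\mathbb R.$$
Then $h_0\in C^{1,\omega}$. Its gradient vanishes at the points $(\Gamma(s),1)$, at the points $(\Gamma(0),y)$, and on the half-space $y\le0$.

Put $\delta_j=2^{-j-4}$ and $q_0=0$. After passing to a subsequence, we may assume that $q_{j-1}<p_j$, that $\sum_{I_j}1/Q_{k+1}\le\delta_j$, and that
$$2e_k\le\delta_j,\qquad(1+2c+\sup g')\beta_k\le\delta_j,\qquad\omega(\lambda_k)\le\tfrac12\qquad\text{for }k\ge p_j.$$
We may also take $p_1$ as large as we wish. Call $k$ a *waiting index* if it belongs to no $I_j$. Define lengths $\ell_k$, margins $\varepsilon_k$ and numbers $\mu_k$ as follows.

- In case (b), put $\ell_k=\beta_k$, $\varepsilon_k=\min\{e_k,2^{-k-4}\}$ and $\mu_k=\min\{\ell_k/48,2^{-k-1}\}$.
- In case (c), put $\ell_k=\lambda_k$ on $I_j$, and $\ell_k=2^{k-p_j}\lambda_{p_j}$ for $q_{j-1}\le k<p_j$. Put $\varepsilon_k=2\Phi(\ell_k)$ and $\mu_k=\ell_k/48$.

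In both cases,
$$\varepsilon_k\le A\Phi(\ell_k),\qquad\varepsilon_k\le\delta_j\ \text{ on }I_j,\qquad\sum_{k\text{ waiting}}\varepsilon_k\le\tfrac18,\qquad\sum_k\mu_k^2\le1.\tag{5.4}$$
In case (c), the last two bounds follow from the geometric decay between the intervals and from $\ell_k^2=\beta_ke_k$ on $I_j$. In that case, the monotonicity of $\{\beta_k\}$ also gives
$$\ell_{k+1}\le2\ell_k,\qquad\ell_k\le\lambda_k,\qquad\ell_k/\beta_k\le\ell_k^\alpha\le\tfrac12.\tag{5.5}$$

**Step 2: The path.** We define points $P_k=(u_k,y_k)$, starting from $P_0=(\Gamma(1),1)$. At a waiting index $k$, move from $(\Gamma(s),1)$ to $(\Gamma(s-\varepsilon_k),1)$. Write $P_{p_j}=(\Gamma(s_j),1)$. During $I_j$, perform four phases.

1. Keep $y=1$ and $u=\Gamma(s)$. Replace $s$ by $\max\{s-Ae_k,\frac12\}$, until $s=\frac12$.
2. Keep $u=\Gamma(\frac12)$ and decrease $y$ until $y\le0$, as follows. Put $a_k=g'(y_k)/2=\|\nabla h_0(P_k)\|$ and $N_k=\beta_ka_k/\sqrt{\nu+a_k^2}$, with $N_k=0$ if $a_k=0$. If $N_k\ge\ell_k$, decrease $y$ by $N_k$ and call the step *free*. Otherwise, decrease $y$ by $\ell_k/2$.
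3. Move along a straight segment to $(\Gamma(0),y)$, and then along a straight segment to $(\Gamma(0),1)$. Use steps of length $\ell_k/2$, except that the last step on each segment may be shorter.
4. Keep $y=1$ and $u=\Gamma(s)$. Replace $s$ by $\min\{s+Ae_k,\,s_j-2\delta_j\}$, until the end of $I_j$.

All steps that are not free are called *steered*. By (5.3) and (5.4), a steered step satisfies $\|P_{k+1}-P_k\|\le\ell_k/2$.

We check that phase 4 reaches $s_j-2\delta_j$. Phase 1 uses at most $1/(2A)+\max_{I_j}e_k$ of the sum $\sum_{I_j}e_k$, and an amount $1/A$ is enough for the climb in phase 4. Phases 2 and 3 follow a path whose length is bounded independently of $j$, and all their steps but at most two have length at least $\ell_k/2$. So they use only $O(\max_{I_j}\omega(\lambda_k))$ of that sum. Since $3/(2A)\le3c/4$, all phases fit into $I_j$ if $p_1$ is large.

Consequently, the waiting steps and the losses $2\delta_j$ lower $s$ by at most $\frac18+2\sum_j\delta_j=\frac14$ in total. Hence $s_j\in[\frac34,1]$ for all $j$, and the path is well defined. It is bounded, and $0\le h_0(P_k)\le1$.

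**Step 3: The reference values.** Compute $R_k$ from the values $h_0(P_k)$ by (3.3), with $R_0=1$. We claim that
$$h_0(P_{k+1})\le R_k-\varepsilon_k\ \text{ at steered steps},\qquad h_0(P_{k+1})\le R_k-\tfrac18\ \text{ at free steps}.\tag{5.6}$$
Assume this for all indices below $k$. Then $R_l\ge h_0(P_l)$ for $l\le k$, which settles the claim if $k$ is a waiting index.

Let $k\in I_j$. All values lie in $[0,1]$, so $R_{l+1}\ge R_l-1/Q_{l+1}$. Hence
$$R_k\ge s_j-\delta_j\ge\tfrac58.$$
In phases 1–3, the new value is either $h_0(P_k)-Ae_k\le R_k-\varepsilon_k$, or at most $\frac12\le R_k-\frac18$. In phase 4, it is at most $s_j-2\delta_j\le R_k-\delta_j$. Since $\varepsilon_k\le\delta_j\le\frac18$, (5.6) follows.

**Step 4: Separating the iterates.** Let $\Gamma^0$ be the curve of Lemma 5.1 for $\omega(t)=t$. Thus $\|\Gamma^0(S)-\Gamma^0(S')\|$ lies between $\frac1{12}\sqrt{|S-S'|}$ and $12\sqrt{|S-S'|}$. Put
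$$x_k=(P_k,\Gamma^0(S_k),w_k)\in\mathbb R^7\times\mathbb R^6\times\mathbb R,\qquad S_0=w_0=0.$$
A free step leaves $S_k$ and $w_k$ unchanged. At a steered step, put $S_{k+1}=S_k+\mu_k^2$, which moves $\Gamma^0(S_k)$ by at most $\ell_k/4$. Then choose $w_{k+1}$ so that $\|x_{k+1}-x_k\|=\ell_k$ and $w_k(w_{k+1}-w_k)\le0$. By (5.4), $S_k\in[0,1]$. Also $|w_k|\le\sup_l\ell_l$, so $\{x_k\}$ is bounded.

For a steered index $k$, put $d_k=\inf_{l\ne k}\|x_l-x_k\|\le\ell_k$. If $l>k$, then $\|x_l-x_k\|\ge\mu_k/12$. If $k\ge1$, let $k'$ be the last steered index before $k$. Then
$$\|x_l-x_k\|\ge\mu_{k'}/12\quad(l\le k'),\qquad\|x_l-x_k\|\ge y_l-y_k\ge\ell_{k-1}\quad(k'<l<k).$$
Thus $d_k>0$.

In case (c), we have $\ell_{k'}\ge\ell_{k-1}\ge\ell_k/2$. Indeed, either $k'=k-1$, or $k'$ and $k-1$ lie in the same $I_j$, on which $\ell$ is nonincreasing. Hence $d_k\ge\ell_k/1152$ in that case.

**Step 5: The objective.** Regard $h_0$ as a function on $\mathbb R^{14}$. For a steered index $k$, let $G_k$ be a positive multiple of $x_k-x_{k+1}$, with the following norm:

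- In case (b), $\|G_k\|=\min\{\omega(d_k),\varepsilon_k/\ell_k\}$.
- In case (c), $\|G_k\|$ solves $\beta_k\|G_k\|/\sqrt{1+\|G_k\|^2}=\ell_k$. By (5.5), $\|G_k\|\le2\omega(\ell_k)$.

In both cases, $\|G_k\|\ell_k\le\varepsilon_k$, and (5.1) holds at $k$ if $\nabla h(x_k)=G_k$. Moreover, $\|\nabla h_0(x_k)\|\le\|G_k\|$. Indeed, $\nabla h_0(x_k)=0$ at all steered indices, except possibly in phase 2 of case (c), where the inequality follows from $N_k<\ell_k$. So $H_k=G_k-\nabla h_0(x_k)$ satisfies $\|H_k\|\le M\omega(d_k)$, with $M$ independent of $k$.

Take $\chi\in C^\infty(\mathbb R^{14})$ equal to one near $0$ and supported in the ball of radius $\frac13$. Put
$$b_k(x)=\langle H_k,x-x_k\rangle\,\chi\Big(\frac{x-x_k}{d_k}\Big),\qquad h=h_0+\sum_{k\text{ steered}}b_k.$$
The supports of the $b_k$ are pairwise disjoint, and that of $b_k$ contains no iterate other than $x_k$. For a constant $M'$ independent of $k$, we have $\|\nabla b_k\|\le M'\omega(d_k)$ and
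$$\|\nabla b_k(x)-\nabla b_k(x')\|\le M'\omega(d_k)\min\{1,\|x-x'\|/d_k\}\le M'\omega(\|x-x'\|).$$
Since $d_k\to0$, the series and its gradient converge uniformly. Any two points meet at most two supports, so $h\in C^{1,\omega}(\mathbb R^{14})$.

We have $h(x_k)=h_0(P_k)$ for all $k$. Furthermore, $\nabla h(x_k)=G_k$ at steered indices, and $\nabla h(x_k)=\nabla h_0(x_k)\neq0$ at free ones. This gives (5.1). Inequality (5.2) follows from (5.6), because $\|G_k\|\ell_k\le\varepsilon_k$ at steered steps and $a_k\beta_k\le\frac18$ at free steps.

In each phase 2, $y_k$ passes from $1$ to a nonpositive value, by steps of length at most $\beta_k$. So there is an accumulation point $x^*$ with $u=\Gamma(\frac12)$ and $y=\frac12$. Since $\nabla h(x_k)-\nabla h_0(x_k)\to0$, we obtain $\partial_yh(x^*)=g'(\frac12)/2>0$. □

*Proof of Theorem 4.2(a).* Since $\Lambda(\beta)=\infty$, there is a short sequence with $\sum_{I_j}\beta_k\ge2^j$. Put $\underline\beta_j=\min_{I_j}\beta_k$ and
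$$\omega(t)=\sum_{j\ge1}2^{-j}\min\{1,t/\underline\beta_j\}.$$
This is a modulus, and $\sum_{I_j}\beta_k\omega(\beta_k)\ge1$. Hence part (b) gives a $C^1$ example with bounded iterates.

For the $C^\infty$ example, we modify the construction of case (b). Take $u\in\mathbb R$, $h_0(u,y)=g(y)/2$, $\ell_k=\beta_k$ and $\varepsilon_k=2^{-k-4}$. Choose the intervals $I_j=[p_j,q_j)$ so that $q_{j-1}<p_j$ and
$$\sum_{I_j}\beta_k\ge4j+20,\qquad\sum_{I_j}\frac1{Q_{k+1}}\le\delta_j,\qquad(1+\sup g')\beta_k\le\delta_j\quad(k\ge p_j).$$

For $q_{j-1}\le k\le p_j$, put $P_k=(j,1)$. During $I_j$, move to $(0,1)$, perform phase 2 with $u=0$, move to $(j+1,y)$ and then to $(j+1,1)$, and stay there. The three straight moves use steered steps as in phase 3, and the remaining steps of $I_j$ are also steered. The path has length at most $2j+5$, so it is completed within $I_j$.

We assign a value $V_k$ to each index. Put $V_0=1$, and $V_{k+1}=V_k-\varepsilon_k$ at waiting indices. Put $V_k=h_0(P_k)\le\frac12$ for $p_j<k<q_j$, and $V_{q_j}=V_{p_j}-2\delta_j$. Step 3 applies with $V_k$ in place of $h_0(P_k)$ and with $s_j=V_{p_j}$. Step 4 again gives $d_k>0$, and all coordinates other than $u$ stay bounded.

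In Step 5, add $(V_k-h_0(P_k))\chi((x-x_k)/d_k)$ to $b_k$, so that $h(x_k)=V_k$. If $V_k=h_0(P_k)$ and $\nabla h_0(P_k)=0$, decrease $\|G_k\|>0$ until all derivatives of $b_k$ of order at most $k$ are bounded by $2^{-k}$. Along the remaining steered indices, $u_k\to\infty$, so their supports form a locally finite family. Hence $h\in C^\infty$, and (5.1) and (5.2) hold as before. The free iterates accumulate at a point with $u=0$ and $y=\frac12$, where $\partial_yh=g'(\frac12)/2>0$. □

If $m=1$ and the data are semialgebraic, there are only finitely many stationary values [22]. Theorem 4.1(d) then rules out counterexamples with bounded iterates. With two objectives, the iterates of Algorithm 3.2 can drift along the Pareto stationary set, and this protection is lost.

**Example 5.1.** Let $C=\mathbb R\times[-1,1]\times\mathbb R$, with points $x=(s,y,z)$. Put $\phi(z)=\frac45|z|^{5/4}$ and
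$$P(x)=\tfrac12\big(sy-\tfrac12y^2\big)+2\phi(z),\qquad U(x)=s+y\phi(z),\qquad F=(P+U,\ P-U).$$
The map $F$ is semialgebraic and $C^1$, and neither gradient vanishes on $C$. *There are square summable step lengths satisfying (3.1) for which Algorithm 3.2 generates a bounded sequence with an accumulation point that is not Pareto stationary.*

*Proof.* For $t>0$, the subproblem minimizes $t\langle\nabla P,v\rangle+t|\langle\nabla U,v\rangle|+\frac12\|v\|^2$. Let $\Pi$ be the projection onto $[-1,1]$. The solution depends continuously on $t$ and satisfies
$$v_s=-t(y/2+\mu),\qquad y+v_y=\Pi\big(y-t((s-y)/2+\mu\phi(z))\big),\qquad v_z=-t(2+\mu y)\phi'(z).$$
Here $\mu\in[-1,1]$, and $\mu$ is the sign of $\langle\nabla U,v\rangle$ if this number is nonzero.

Let $N$ be large, put $z_k=(-1)^k(k+N)^{-4/5}$, and start at $(0,1,z_0)$. Since $1\le2+\mu y\le3$, the intermediate value theorem gives $t_k$ with $v_z=z_{k+1}-z_k$. The ratio $t_k/(k+N)^{-3/5}$ lies between two positive absolute constants. Put $\beta_k=\eta_kt_k$ and $U_k=U(x_k)$.

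Below, $o(1)$ denotes quantities that tend to zero as $N\to\infty$, uniformly in $k$, as long as $|U_k|\le2$. This bound is verified along the way. We have $\langle\nabla U,v\rangle=-t_k(y_k/2+\mu+o(1))$. The sign condition on $\mu$ therefore forces $\langle\nabla U,v\rangle=0$. It follows that
$$U_{k+1}-U_k=y_{k+1}\big(\phi(z_{k+1})-\phi(z_k)\big)-y_k\phi'(z_k)(z_{k+1}-z_k)=\frac{2y_k+o(1)}{k+N},$$
$$y_{k+1}=\Pi\big(y_k-\tfrac12t_k(U_k-y_k+o(1))\big).$$
In particular, $U_{k+1}-U_k=o(1)t_k$.

Suppose that $y_k=1$ and $-\frac32\le U_k\le\frac12$, as is the case for $k=0$. While $y_k\ge\frac12$, the value $U_k$ grows by at least $1/(2(k+N))$ per step. The coordinate $y_k$ stays equal to $1$ while $U_k\le\frac34$. Once $U_k\ge\frac54$, it drops by at least $t_k/10$ per step. Hence $y_k$ eventually falls below $\frac12$, and at the first such index $\frac34\le U_k\le\frac54+o(1)$.

From then on, as long as $U_k\ge\frac7{10}$, the coordinate $y_k$ drops by at least $t_k/20$ per step until it reaches $-1$. The $t_k$ of these steps sum to at most $31$, so $U_k$ changes by $o(1)$. Thus $y_k$ reaches $-1$ with $\frac7{10}\le U_k\le\frac32$.

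The two recursions have the same form after replacing $(U,y)$ by $(-U,-y)$. So the cycle repeats forever, and $\{x_k\}$ is bounded. Then $\eta_k$ lies between positive constants, so $\{\beta_k\}$ satisfies (3.1) and is square summable. Finally, $y_k$ crosses zero infinitely often with $U_k\ge\frac7{10}$, by steps tending to zero. Hence there is an accumulation point $(s,0,0)$ with $s\ge\frac7{10}$. There $\partial_yf_1=\partial_yf_2=s/2>0$, so the point is not Pareto stationary. □

## 6. CONCLUSION

For vanishing, nonsummable step lengths, we characterized the parameters for which the nonmonotone projected gradient method has only Pareto stationary accumulation points. The characterization covers the class of $C^1$ problems and each class in which one objective is $C^{1,\omega}$. It corrects the stationarity theorems of [13] and removes their square summability assumption. We also showed that the quasiconvex convergence theorem of [13] holds, under its own hypotheses, for every choice of the averaging parameters and without line search.

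Some questions remain. The necessity of the Hölder criterion in Theorem 4.1(c) was proved only for nonincreasing step lengths. The dimensions in Theorem 4.2 were not minimized. Example 5.1 concerns only the method without line search, and we do not know whether Algorithm 3.1 admits a semialgebraic counterexample.
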